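\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\bx}[1]{\langle #1\rangle}
\newcommand{\U}{\mathcal{U}_0}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\tm}{\mathit{time}}
\newcommand{\Sel}{\mathit{Sel}}
\newcommand{\suc}{\mathbf{s}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\Large\bf A Type Dichotomy for Usable Rules\\[1mm]
in Left-Linear Higher-Order Constructor Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Usable rules allow a termination prover to ignore the rules that a recursion
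component never calls, provided that it orients the choice rules $C_e$. In
higher-order rewriting the technique is switched off when a functional
variable is applied to anything but distinct bound variables. Suzuki, Kusakari
and Blanqui impose this restriction on dependency pairs only, and we show by a
three-rule example that their theorem is false as stated. We then determine
how far types allow the restriction to be lifted. We consider finite
left-linear constructor systems with first-order data, and components without
extra variables. The systems are assumed to contain $C_e$, and also selector
rules if a parameter of the component takes a function as argument. In this
setting, the unrestricted technique is sound for all components with given
constructors and parameter types if and only if a certain graph on types has
no reachable cycle. This holds at every order, and the condition is
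coNP-complete. When it fails, soundness cannot be restored by replacing $C_e$
with any finite set of pattern rules for new symbols that terminates together
with a fixed structurally recursive program.
\end{abstract}

\section{Introduction}

Higher-order rewrite systems (HRSs) \cite{N91,MN98} add typed
$\lambda$-abstraction and functional variables to term rewriting, so that
functional programs can be written down directly. For example, the following
HRS counts how often the length of a list, plus one, has to be subtracted from
a number to reach zero:
\[R_{\sym{quot}}=\left\{\begin{array}{rcl}
\sym{foldl}(F,X,\sym{nil})&\to&X\\
\sym{foldl}(F,X,\sym{cons}(Y,L))&\to&\sym{foldl}(F,F(X,Y),L)\\
\sym{pred}(0)&\to&0\\
\sym{pred}(\sym s(X))&\to&X\\
\sym{quot}(0,L)&\to&0\\
\sym{quot}(\sym s(X),L)&\to&
 \sym s(\sym{quot}(\sym{foldl}(\lambda xy.\sym{pred}(x),X,L),L))
\end{array}\right.\]
The static dependency pair method \cite{KISB09} reduces termination to the
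non-loopingness of finitely many recursion components. The only one that is
not structurally decreasing here is
\[\{\sym{quot}^\sharp(\sym s(X),L)\to
 \sym{quot}^\sharp(\sym{foldl}(\lambda xy.\sym{pred}(x),X,L),L)\}.\]

Suppose that $R_{\sym{quot}}$ is part of a large system. We would like to
treat this component by orienting only the rules that it calls, directly or
indirectly, namely those for $\sym{foldl}$ and $\sym{pred}$. We call them its
\emph{plain usable rules}. In first-order rewriting this is sound, provided
that the choice rules $C_e=\{\sym c(X,Y)\to X,\ \sym c(X,Y)\to Y\}$ are also
oriented \cite{U04,GTSF06,HM07}. The proof, which goes back to Gramlich
\cite{G94}, replaces a call to an ignored function by a finite choice among
its reducts.

Suzuki, Kusakari and Blanqui \cite{SKB11} carried the technique over to HRSs.
They declare \emph{all} rules usable if the right-hand side of a dependency
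pair applies a variable to anything but distinct bound variables. Fuhs and Kop
\cite{FK19} apply this \emph{pattern test} to the usable rules as well. They
point out that the technique is then usually not applicable. In our example,
the subterm $F(X,Y)$ already makes the whole system usable. Computing usable
rules relative to an argument filtering \cite{K22} helps when the offending
application is filtered away. Usable rules have also been studied for systems
without abstraction \cite{KS09,AY09}, and for their call-by-value evaluation
\cite{FGK25}.

This paper asks how far the theorem of \cite{SKB11} can be improved for full
rewriting. We first observe that the difference between the two pattern tests
matters: the theorem as stated in \cite{SKB11} is false. The version of
\cite{FK19} is not affected.

Our main result concerns \emph{programs}, that is, finite left-linear
constructor HRSs with first-order data, and components without extra
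variables. The \emph{profile} of a component lists the non-constant
constructors that it and its plain usable rules mention, and the types of its
functional parameters. We divide profiles into \emph{tame} and \emph{wild}
ones by a condition on a finite graph, and prove the following.
\begin{itemize}
\item For a tame profile no pattern test is needed. Here the program is
assumed to contain $C_e$ and, if some parameter type has order two or more,
rules that select subterms of data. Every component whose parameters are all
data is tame, whichever higher-order functions it calls. So is every component
whose functional parameters are all Boolean predicates.
\item For every wild profile, plain usable rules are unsound. They remain
unsound if $C_e$ is replaced by any finite set of pattern rules for new
symbols that terminates together with a fixed structurally recursive program.
\end{itemize}
Thus, in this setting, tameness is the best possible criterion among those
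that depend only on the profile. It can be used alongside the test of
\cite{FK19}, which depends on the shape of right-hand sides instead. We know
of no earlier exact criterion of this kind.

Section 2 fixes the notation, and Section 3 gives counterexamples to the
theorem of \cite{SKB11}. Section 4 defines profiles, states the dichotomy and
shows that tameness is coNP-complete. Sections 5 and 6 prove the two halves of
the dichotomy. Section 6 also uses a Kleene tree to show that the assumption
on choice and selector rules cannot simply be deleted. Section 7 concludes.

\section{Preliminaries}

This section recalls what we need from \cite{MN98,KISB09,SKB11}.

Simple types are built from a finite set $\B$ of \emph{sorts}. A type
$\sigma_1\to\cdots\to\sigma_n\to a$ with $a\in\B$, written $\ol\sigma\to a$,
has \emph{argument types} $\sigma_i$ and \emph{result} $a$. It is
\emph{functional} if $n>0$. Sorts have order $0$, and the order of a
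functional type is one more than the largest order of its argument types.
Terms are $\eta$-long and $\beta$-normal. We leave normalization implicit in
substitution $t\theta$ and application $t(\ol u)$, and write a variable or
symbol for its $\eta$-long form.

A rule $l\to r$ consists of two terms of the same sort such that $l$ is headed
by a function symbol and $FV(r)\subseteq FV(l)$. That symbol is
\emph{defined}, and symbols without rules are \emph{constructors}. In a
\emph{pattern} HRS, free variables in left-hand sides are applied only to
distinct bound variables. For a finite pattern HRS, the one-step reducts of a
term form a finite computable set. The relation $\to_R^*$ is closed under
substitution \cite{MN98}.

For every sort $a$ we reserve a constant $0_a$, which never has rules, and a
symbol $\sym c_a:a\to a\to a$. The HRS $C_e$ consists of the rules
$\sym c_a(X_1,X_2)\to X_i$. The \emph{sum} of finitely many terms of sort $a$
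combines them with $\sym c_a$, and the empty sum is $0_a$. We omit sort
indices when they are clear, and write $0$ also for $\lambda\ol x.0$.

\begin{definition}[Program]
A \emph{program} is a finite left-linear HRS in which constructors take only
sorts as argument types, and every argument of a left-hand side is either a
variable or a term built from constructors and variables of non-functional
type.
\end{definition}

Defined symbols may have any order, and rules may overlap. Programs are plain
function-passing (PFP) in the sense of both \cite{KISB09} and \cite{SKB11}.

A term of a sort is \emph{strongly computable} if it terminates. A term $t$ of
type $\sigma\to\tau$ is strongly computable if $t(u)$ is so for every strongly
computable $u$. We use the following standard facts. Strongly computable terms
terminate, and their reducts are strongly computable. A term whose symbols are
strongly computable is strongly computable, also after strongly computable
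terms are substituted for its variables. In a program, the first-order
constructors and the symbols $\sym c_a$ (with no rules besides $C_e$) are
strongly computable. So are symbols defined from strongly computable ones by
mutual structural recursion on one argument. For the last fact, one uses
induction on that argument, ordered by reduction and subterm, and then on the
reductions of the other arguments.

For $t=f(\ol t)$ we put $t^\sharp=f^\sharp(\ol t)$, where the \emph{marked}
symbol $f^\sharp$ is new and counts as neither defined nor a constructor. For
all systems in this paper, the \emph{static dependency pairs} are the pairs
$l^\sharp\to t^\sharp$ where $l\to r$ is a rule and $t=f(\ol t)$ is a subterm
of $r$ with $f$ defined. A \emph{chain} is a sequence of pairs
$l_i^\sharp\to r_i^\sharp$ with substitutions $\theta_i$ such that
$r_i^\sharp\theta_i\to_R^*l_{i+1}^\sharp\theta_{i+1}$ and all arguments of
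$l_i\theta_i$ and $r_i\theta_i$ are strongly computable. Chains of length two
are the arcs of the dependency graph, and a \emph{component} is the set of
nodes of a strongly connected subgraph. A component $C$ is \emph{looping} if
some infinite chain uses only pairs of $C$, each infinitely often. A finite
PFP system terminates if it has no looping component \cite{KISB09,SKB11}.

A \emph{reduction pair} $(\gtrsim,>)$ consists of two relations closed under
substitution such that $\gtrsim$ is closed under contexts, $>$ is
well-founded, and ${\gtrsim\cdot>}\subseteq{>}$ or
${>\cdot\gtrsim}\subseteq{>}$. Every interpretation of the symbols by weakly
monotone functionals over $\mathbb N$ gives one \cite{P96}.

\begin{definition}[Plain usable rules]
For a component $C$ of $R$, let $\U(C)$ be the least subset of $R$ containing
all rules for each defined symbol that occurs in a right-hand side of
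$C\cup\U(C)$. Given an HRS $E$, we call $C$ \emph{$E$-oriented} if some
reduction pair satisfies
\[\U(C)\cup E\subseteq{\gtrsim},\qquad C\subseteq{\gtrsim}\cup{>},\qquad
  C\cap{>}\neq\emptyset .\]
\end{definition}

\section{Two Counterexamples}

In this section we examine Theorem 5.3 of \cite{SKB11}. Together with
Definition 5.2 there, it asserts the following for finitely branching PFP
systems: a $C_e$-oriented component is non-looping if, in the right-hand sides
of its pairs, variables are applied only to distinct bound variables.

\begin{example}\label{ex:three}
Consider the following orthogonal HRS over one sort:
\[\left\{\begin{array}{rcl}
\sym f(\lambda x.\sym s(F(x)))&\to&
 \sym f(\lambda x.\sym{ap}(\lambda y.F(y),\sym p(x,\sym s(F(x)))))\\
\sym{ap}(\lambda y.F(y),X)&\to&F(X)\\
\sym{snd}(\sym p(X,Y))&\to&Y
\end{array}\right.\]
It is PFP in the sense of \cite{SKB11}, since $F$ is accessible in
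$\lambda x.\sym s(F(x))$ by clauses 0, 2, 4 and 3 of Definition 3.3 there. The
only component $C$ consists of the pair from $\sym f^\sharp$ to
$\sym f^\sharp$. It passes the pattern test, and $\U(C)$ is the rule for
$\sym{ap}$. We filter out the second argument of $\sym p$ and interpret
\[\sym f^\sharp(F)=F(0),\quad \sym s(x)=x+1,\quad \sym p(x,y)=x,\]
\[\sym{ap}(F,x)=F(x),\quad \sym c(x,y)=x+y .\]
The pair becomes $F(0)+1>F(0)$, so $C$ is $C_e$-oriented. However,
\begin{align*}
\sym f(\lambda x.\sym s(\sym{snd}(x)))
&\to\sym f(\lambda x.\sym{ap}(\lambda y.\sym{snd}(y),
   \sym p(x,\sym s(\sym{snd}(x)))))\\
&\to\sym f(\lambda x.\sym{snd}(\sym p(x,\sym s(\sym{snd}(x)))))
 \to\sym f(\lambda x.\sym s(\sym{snd}(x))).
\end{align*}
All arguments of $\sym f$ in this cycle are strongly computable, so $C$ is
looping.
\end{example}

The proof in \cite{SKB11} breaks down in the last case of Lemma 5.9. That case
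takes all rules to be usable when a usable rule fails the pattern test, which
the definition does not ensure.

Example \ref{ex:three} matches below a binder. The next example shows that
programs are affected too.

\begin{example}\label{ex:five}
Consider the orthogonal program
\[\left\{\begin{array}{rcl}
\sym f(F,\sym s(X))&\to&\sym f(\lambda x.\sym h(\sym{ap}(F,\sym t(x))),\
   \sym h(\sym{ap}(F,\sym t(0))))\\
\sym{ap}(F,X)&\to&F(X)\\
\sym h(\sym s(\sym s(X)))&\to&\sym s(\sym h(X))\\
\sym v(0,Y)&\to&\sym s(Y)\\
\sym v(\sym t(X),Y)&\to&\sym v(X,\sym v(X,Y))
\end{array}\right.\]
The symbols $\sym h$ and $\sym v$ are structurally recursive. The component
for $\sym f$ passes the pattern test and calls only $\sym{ap}$ and $\sym h$.
It is $C_e$-oriented by $\sym f^\sharp(F,x)=F(0)+x$, $\sym t(x)=0$ and
$\sym h(x)=\lfloor x/2\rfloor$, with $\sym s$, $\sym{ap}$ and $\sym c$ as
before, because $F(0)+X+1>2\lfloor F(0)/2\rfloor$.

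Call $w$ \emph{good} if, for all $n$, the term $w(\sym t^n(0))$ reduces to one
of the form $\sym s^{2^n}(\cdots)$. The term $\lambda x.\sym v(x,0)$ is good.
If $w$ is good, then so is $w'=\lambda x.\sym h(\sym{ap}(w,\sym t(x)))$, and
$\sym f(w,\sym s(u))\to\sym f(w',w'(0))\to^*\sym f(w',\sym s(u'))$ for some
$u'$. Hence the program does not terminate.
\end{example}

\section{Tame and Wild Profiles}

In Example \ref{ex:five}, the component passes infinitely many different
values to a functional parameter and inspects the answers to unbounded depth.
In this section we describe the types that make this possible.

\begin{definition}[Profile]
A \emph{profile} $P=(\Gamma,\Phi)$ consists of a finite set $\Gamma$ of
symbols with types of order one and a finite set $\Phi$ of functional types.
A component $C$ of a program \emph{has profile $P$} if
\begin{itemize}
\item $\Gamma$ consists of constructors and contains every non-constant
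constructor occurring in $C\cup\U(C)$,
\item $\Phi$ contains every functional argument type of the marked symbols of
$C$,
\item $C$ has no extra variables: $FV(r)\subseteq FV(l)$ for all
$l^\sharp\to r^\sharp\in C$.
\end{itemize}
We write $a\prec b$ if some symbol of $\Gamma$ has argument type $a$ and
result $b$, and $\le$ for $\prec^*$. A sort $b$ is \emph{deep} if
$a\prec^+a\le b$ for some $a$.
\end{definition}

A profile does not restrict the types of the functions that $C$ calls. Nor
does it restrict the rest of the program, which may use further constructors
of any sort.

\begin{definition}[Tameness]
The nodes of the \emph{flow graph} of $P$ are the pairs $(\Delta,a)$, where
$a$ is a sort and $\Delta\supseteq\Phi$ is a set of functional types occurring
in members of $\Phi$. For $\tau=\ol\xi\to a$, let $\Delta\cdot\tau$ be the
node $(\Delta\cup\{\xi_j\mid\xi_j\text{ is functional}\},a)$. There is an arc
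from $(\Delta,a)$
\begin{itemize}
\item[(A1)] to $(\Delta,a')$, if $a'\prec a$;
\item[(A2)] to $\Delta\cdot\tau$, if $\tau$ is an argument type of a member of
$\Delta$ whose result $b$ satisfies $a\le b$.
\end{itemize}
The profile is \emph{wild} if some $\sigma\in\Phi$ with a deep result has an
argument type $\tau$ such that an infinite path starts at $\Phi\cdot\tau$.
Otherwise it is \emph{tame}.
\end{definition}

The node $(\Delta,a)$ stands for the task of producing a value of sort $a$
when unknown functions of the types in $\Delta$ are available. One can apply a
constructor (A1), or call an unknown function and take a part of its result
(A2). The construction resembles the search for the normal inhabitants of a
simple type \cite{H97}.

\begin{example}\label{ex:profiles}
Let $\Gamma$ consist of $\sym s:\sym{nat}\to\sym{nat}$ and
$\sym{cons}:\sym{elem}\to\sym{list}\to\sym{list}$, and let $\sym{bool}$ and
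$\sym{key}$ be further sorts. The deep sorts are $\sym{nat}$ and $\sym{list}$.
\[\begin{array}{l|l}
\text{tame }\Phi&\text{wild }\Phi\\\hline
\emptyset&\{\sym{nat}\to\sym{nat}\}\\
\{\sym{key}\to\sym{list}\}&\{\sym{elem}\to\sym{list}\}\\
\{\sym{nat}\to\sym{bool}\}\text{ and }\{\sym{bool}\to\sym{nat}\}
 &\{\sym{nat}\to\sym{bool},\ \sym{bool}\to\sym{nat}\}\\
\{(\sym{nat}\to\sym{bool})\to\sym{nat}\}
 &\{((\sym{key}\to\sym{key})\to\sym{key})\to\sym{nat}\}
\end{array}\]
\end{example}

\begin{definition}[Saturation]
The HRS $\Sel$ has a symbol $\sym{sel}_{b,a}:b\to a$ for all $a\le b$, and the
rules
\[\sym{sel}_{a,a}(X)\to X,\qquad
  \sym{sel}_{b,a}(k(\ol X))\to\sym{sel}_{b_i,a}(X_i)\]
for $k:\ol b\to b$ in $\Gamma$ and $a\le b_i$. A program is \emph{saturated}
for $P$ if it contains $C_e$, contains $\Sel$ in case $\Phi$ has a member of
order at least two, and has no other rules for the symbols these define.
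\end{definition}

To prove a program terminating, it is enough to do so after saturating it.
The rules $C_e$ have no dependency pairs, and the symbols of $\Sel$ are
structurally recursive. The following theorem does not require $\Sel$ to be
oriented, unless the component itself calls a selector.

\begin{theorem}[Dichotomy]\label{th:main}
For every profile $P$, the following are equivalent.
\begin{enumerate}
\item $P$ is tame.
\item In every program saturated for $P$, every $C_e$-oriented component of
profile $P$ is non-looping.
\end{enumerate}
\end{theorem}

The two implications follow from Theorems \ref{th:tame} and \ref{th:wild}.

\begin{example}
The component for $\sym{quot}$ in the introduction has the tame profile
$(\{\sym s,\sym{cons}\},\emptyset)$. We interpret the constants by $0$ and put
\[\sym s(x)=x+1,\quad\sym{pred}(x)=\sym{quot}^\sharp(x,l)=x,\quad
  \sym{cons}(y,l)=y+l+1,\quad \sym c=\max,\]
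\[\sym{foldl}(F,x,l)=G^l(x)\quad\text{where }G(z)=\max(z,F(z,l)).\]
The rules for $\sym{foldl}$, $\sym{pred}$ and $\sym c$ decrease weakly, and
the pair becomes $X+1>X$. So the component is non-looping in every program
that extends $R_{\sym{quot}}\cup C_e$ by rules for new symbols. Under the
pattern test of \cite{FK19}, all those rules would be usable.
\end{example}

\begin{proposition}
Deciding tameness is coNP-complete, even if the members of $\Phi$ have order
at most three. For order at most two it takes polynomial time.
\end{proposition}

\begin{proof}
Along a path the set $\Delta$ can only grow. Hence a path without repeated
nodes has polynomial length, and a path that ends by repeating a node is a
short certificate of wildness. For order at most two we always have
$\Delta=\Phi$, so at most $|\B|$ nodes are reachable.

For hardness, take a CNF formula with variables $1,\ldots,n$ and clauses
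indexed by $\mathbb Z/m$. We use sorts $\sym{nat}$, $a_0,\ldots,a_n$ and $b_i$
for $i\in\mathbb Z/m$, all distinct except that $a_n=b_0$. Let
$\Gamma=\{\sym s:\sym{nat}\to\sym{nat}\}$. Let $\Phi$ contain
$a_0\to\sym{nat}$ and, for each literal of each variable $j$, the type
$(\ol\xi\to a_j)\to a_{j-1}$, where $\ol\xi$ lists the types $b_{i+1}\to b_i$
for the clauses $i$ containing that literal. Only paths from $(\Phi,a_0)$
matter. The first $n$ arcs of such a path choose a literal for each variable
and lead to a node $(\Delta,b_0)$. After that, an arc leaves $(\Delta,b_i)$
exactly when clause $i$ contains a chosen literal, and it leads to
$(\Delta,b_{i+1})$. So the profile is wild if and only if the formula is
satisfiable.
\end{proof}

\section{Soundness for Tame Profiles}

In this section we prove the positive half of the dichotomy.

\begin{theorem}\label{th:tame}
Let $P$ be tame and let $R$ be a program saturated for $P$. Then every
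$C_e$-oriented component of $R$ of profile $P$ is non-looping.
\end{theorem}

We fix such a component $C$ and suppose that an infinite chain
$(l_i^\sharp\to r_i^\sharp,\theta_i)_{i\ge0}$ shows it to be looping. Let
$t_1,\ldots,t_n$ be the arguments of $l_0\theta_0$. From now on we regard
their free variables as symbols without rules, so that the $t_i$ are closed.
Let $K$ consist of $\Gamma$ and the constant constructors of $C\cup\U(C)$. Let
$\Sigma_0$ consist of $K$ and the defined symbols of $C\cup\U(C)$. Every rule
for a symbol of $\Sigma_0$ belongs to $\U(C)$.

We shall bound the depth of all answers that the component can obtain from
$t_i$, and then replace $t_i$ by a constant function that offers every answer
of that depth. The bound comes from a model of $R$. Its nested finite sets are
adapted from the first-order semantics of \cite{LRS09}, and adequacy is proved
by the usual logical relation argument \cite{P77}.

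\begin{definition}[The model]
A \emph{property} of sort $a$ is a finite expression $k(A_1,\ldots,A_m)$,
where $k:a_1\to\cdots\to a_m\to a$ is any constructor with $a_i\in\B$ and each
$A_i$ is a finite set of properties of sort $a_i$. Let $D_a$ be the powerset
of the set of these properties. Let $D_{\sigma\to\tau}$ be the complete
lattice of Scott-continuous maps from $D_\sigma$ to $D_\tau$. We put
\[\sem k(\ol d)=\{k(\ol A)\mid A_i\subseteq d_i\text{ finite}\},\]
and give all other symbols without rules the least value.

A valuation $\rho$ \emph{matches} a variable $X$ against $d$ if $\rho(X)=d$.
It matches $k(\ol p)$ against $d$ if, for some $k(\ol A)\in d$, it matches
each $p_i$ against $A_i$. For defined $f$, let $\sem f_0$ be the least value
and
\[\sem f_{j+1}(\ol d)=\bigcup\{\sem r_j\rho\mid f(\ol p)\to r\in R,\
 \rho\text{ matches each $p_i$ against $d_i$}\}.\]
Here $\sem r_j$ interprets the defined symbols at stage $j$. These maps are
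continuous and increase with $j$. We let $\sem f$ be their join. By
continuity, the last equation also holds without subscripts.
\end{definition}

\begin{lemma}\label{lm:model}
(1) If $s\to_R s'$ then $\sem s\rho\ge\sem{s'}\rho$ for all $\rho$.
(2) If $w$ is closed and $k(\ol A)\in\sem w$, then $w\to_R^*k(\ol w)$ for some
$\ol w$ with $A_i\subseteq\sem{w_i}$.
\end{lemma}

\begin{proof}
(1) Since the model is compositional and monotone, it suffices to consider a
rule $f(\ol p)\to r$. Let $\varphi\in\sem r\rho$. By continuity,
$\varphi\in\sem r\rho'$ for some $\rho'$ obtained by shrinking to finite sets
the values of the variables that occur below constructors in $\ol p$. For
these variables put $\hat X=\rho'(X)$, and put
$\widehat{k(\ol q)}=\{k(\hat q_1,\ldots,\hat q_m)\}$. For every non-variable
$p_i$ we have $\hat p_i\subseteq\sem{p_i}\rho$. So $\rho'$ matches each $p_i$
against $\sem{p_i}\rho$, and $\varphi\in\sem{f(\ol p)}\rho$.

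(2) Define $w\models k(\ol A)$ to mean that $w\to_R^*k(\ol w)$ for some
$\ol w$ with $w_i\models\psi$ for all $\psi\in A_i$. By (1) and induction on
$\varphi$, $w\models\varphi$ implies $\varphi\in\sem w$. It therefore suffices
to prove the converse.

For closed $w$ of a sort, let $d\lhd w$ mean that $w\models\varphi$ for all
$\varphi\in d$. At functional types let it mean that $d'\lhd w'$ implies
$d(d')\lhd w(w')$. This logical relation is closed under arbitrary joins on
the left, and it relates each symbol without rules to its value. We show
$\sem f_j\lhd f$ for all defined $f$ by induction on $j$. Let $d_i\lhd w_i$,
let $f(\ol p)\to r$ be a rule, and let $\rho$ match each $p_i$ against $d_i$.
Induction on the patterns, using left-linearity, gives a substitution $\theta$
with $w_i\to_R^*p_i\theta$ and $\rho(X)\lhd X\theta$ for the variables of
$\ol p$. The induction hypothesis and the fundamental lemma of logical
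relations give $\sem r_j\rho\lhd r\theta$. Since $f(\ol w)\to_R^*r\theta$, we
get $\sem r_j\rho\lhd f(\ol w)$. Taking joins yields $\sem f_{j+1}\lhd f$, and
then $\sem f\lhd f$. Hence $\sem w\lhd w$ for every closed $w$.
\end{proof}

The \emph{height} $\hgt(k(\ol A))$ is $0$ if $k\notin K$. Otherwise it is one
plus the largest height of a member of some $A_i$, where $\max\emptyset=0$.
The height of a set of properties is the supremum of their heights. A closed
terminating term $w$ of a sort has finitely many reducts, so
Lemma \ref{lm:model}(2) shows that $\hgt(\sem w)$ is finite.

The \emph{parts} of $k(\ol A)$ are the property itself and, if $k\in K$, the
parts of the members of the $A_i$. For $d\in D_b$, let $S_{b,a}(d)$ be the set
of parts of sort $a$ of members of $d$. This map preserves unions, and its
value is empty unless $a\le b$.

We now describe the values that the component can compute from the $t_i$.

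\begin{definition}[Internal terms]
\emph{Elementary} terms are built from variables, the symbols of $K$, symbols
denoting $\emptyset$, $\cup$ and the maps $S_{b,a}$, and symbols
$o_1,\ldots,o_n$ denoting $\sem{t_1},\ldots,\sem{t_n}$. Let $\Theta_\tau$ be
the join of the values of all closed elementary terms of type $\tau$. A value
$d\in D_\tau$ is \emph{internal} if $d\le\Theta_\tau$. A term $s$ with free
variables among $\ol x$ is internal if $\sem{\lambda\ol x.s}$ is.
\end{definition}

The join defining $\Theta_\tau$ is directed, because $\cup$ is available. By
continuity, internal values are closed under application. Closed terms without
symbols are elementary. By abstracting over symbols we conclude:
\begin{quote}
$(*)$\quad A closed term whose symbols have internal values has an internal
value.
\end{quote}
In particular, the choice of $\ol x$ in the definition is immaterial.

\begin{lemma}\label{lm:internal}
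(1) The symbols of $\Sigma_0$ and the terms $t_i$ are internal.
(2) Reducts of internal terms are internal.
(3) If $k(\ol s)$ is internal and $k\in K$, then each $s_i$ is internal.
\end{lemma}

\begin{proof}
(1) Only the defined symbols $f\in\Sigma_0$ need an argument. We show by
induction on $j$ that all these $\sem f_j$ are internal. Take a rule
$f(\ol p)\to r$. All its symbols lie in $\Sigma_0$. Obtain $r'$ from $r$ by
replacing $X$ with $x_i$ if $p_i=X$, and with $S(x_i)$ if $X$ occurs properly
inside $p_i$. In the second case, a valuation matching $p_i$ against $d_i$
satisfies $\rho(X)\subseteq S(d_i)$. Hence
$\sem f_{j+1}\le\sem{\lambda\ol x.\bigcup r'}_j$, where the union ranges over
the finitely many rules for $f$. The right-hand side is internal by $(*)$.

(2) This follows from Lemma \ref{lm:model}(1).

(3) We have $\sem{s_i}\rho\subseteq S(\sem{k(\ol s)}\rho)$, and $(*)$ applies.
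\end{proof}

The next lemma is the only place where tameness and saturation are used.

\begin{lemma}\label{lm:top}
Let $\tau$ be an argument type of a member of $\Phi$ with a deep result. Then
$\Theta_\tau\le\sem{w_\tau}$ for some closed strongly computable term
$w_\tau$.
\end{lemma}

\begin{proof}
Call a node \emph{finite} if no infinite path starts at it. For a finite set
$V$ of variables, let $\Delta_V$ consist of $\Phi$ and the functional types of
members of $V$. Whenever $(\Delta_V,a)$ is a finite node, define an elementary
term
\[T_{V,a}=\bigcup_{k}k(T_{V,a_1},\ldots,T_{V,a_m})\ \cup\
 \bigcup_{h}S_{b,a}(h(T_{V,\tau_1},\ldots,T_{V,\tau_m})).\]
Here $k:\ol a\to a$ ranges over $K$, and $h:\ol\tau\to b$ ranges over the
members of $V\cup\{o_1,\ldots,o_n\}$ with $a\le b$. For functional types we
put $T_{V,\ol\xi\to a'}=\lambda\ol y.T_{V\cup\{\ol y\},a'}$ with fresh
$\ol y$. The type of each $o_i$ is a sort or lies in $\Phi$. So each recursive
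call follows an arc, and the definition is well-founded.

We claim that, for every finite node $(\Delta_V,a)$, every elementary $u$ of
any sort $b$ with $FV(u)\subseteq V$, and every $\rho$,
\[S_{b,a}(\sem u\rho)\subseteq\sem{T_{V,a}}\rho .\]
For $b=a$ this includes $\sem u\rho\subseteq\sem{T_{V,a}}\rho$. We use
induction on $u$.
\begin{itemize}
\item The cases $u=\emptyset$ and $u=u_1\cup u_2$ hold because $S_{b,a}$
preserves unions.
\item For $u=S_{b',b}(u')$ we use $S_{b,a}(S_{b',b}(d))\subseteq S_{b',a}(d)$.
\item Let $u=k(\ol u)$. A proper part of a member of $\sem u\rho$ is a part of
a member of some $\sem{u_i}\rho$, so the induction hypothesis covers it. The
members themselves matter only if $b=a$. Then the nodes $(\Delta_V,a_i)$ are
finite by (A1), so $\sem{u_i}\rho\subseteq\sem{T_{V,a_i}}\rho$, and the
summand for $k$ contains $\sem u\rho$.
\item Let $u=h(\ol u)$ with $h\in V\cup\{o_1,\ldots,o_n\}$. We may assume
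$a\le b$. The nodes $\Delta_V\cdot\tau_i$ are finite by (A2). The induction
hypothesis for the body of $u_i$ gives
$\sem{u_i}\rho\le\sem{T_{V,\tau_i}}\rho$, and we use the summand for $h$.
\end{itemize}
By tameness $\Phi\cdot\tau$ is finite, so the claim gives
$\Theta_\tau\le\sem{T_{\emptyset,\tau}}$.

It remains to turn $T_{\emptyset,\tau}$ into a strongly computable term
without decreasing its value. We replace $\emptyset$, $\cup$ and $o_i$ by $0$,
$\sym c$ and $t_i$. If $\Phi$ has a member of order at least two, we replace
$S_{b,a}$ by the strongly computable symbol $\sym{sel}_{b,a}$. Induction on
properties shows that $S_{b,a}\le\sem{\sym{sel}_{b,a}}$.

Otherwise $T_{\emptyset,\tau}$ contains no variables, and we remove the
symbols $S_{b,a}$ from the inside out. In an innermost subterm $S_{b,a}(w)$,
the term $w$ is closed and terminating. We replace $S_{b,a}(w)$ by the sum of
the finitely many terms of sort $a$ that occur in a reduct of $w$ with only
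symbols of $K$ above them. This sum is closed and terminating, and its value
contains $S_{b,a}(\sem w)$ by Lemma \ref{lm:model}(2).
\end{proof}

For a closed term $w:\ol\tau\to a$ we put
$|w|=\hgt(\sem w(\Theta_{\tau_1},\ldots,\Theta_{\tau_m}))$.

\begin{lemma}\label{lm:bound}
Each $|t_i|$ is finite.
\end{lemma}

\begin{proof}
Let $t_i:\ol\tau\to a$. If $a$ is not deep, every property of sort $a$ has
height at most $|\B|$. If $a$ is deep, then $\ol\tau$ is empty or
$\ol\tau\to a$ lies in $\Phi$. By Lemma \ref{lm:top}, $|t_i|$ is at most the
height of $\sem{t_i(w_{\tau_1},\ldots,w_{\tau_m})}$. This term terminates,
because $t_i$ and its arguments are strongly computable.
\end{proof}

\begin{definition}[Mixed terms]
Let $\top_{a,0}=0_a$, and let $\top_{a,m+1}$ be the sum of the terms
$k(\top_{a_1,m},\ldots,\top_{a_j,m})$ for $k:\ol a\to a$ in $K$. For each
closed internal $w:\ol\tau\to a$ and each integer $m\ge|w|$, the \emph{box}
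$\bx{w,m}$ is a new symbol of the same type. A \emph{mixed term} is built from
variables, $\Sigma_0$ and boxes, possibly with a marked symbol at the root. It
has two readings: $u^\bullet$ replaces each box $\bx{w,m}$ by $w$, and
$u^\circ$ replaces it by $\lambda\ol x.\top_{a,m}$.
\end{definition}

Both readings replace symbols by closed terms, so they commute with
substitution. If $u$ has no marked symbol, then $u^\bullet$ is internal by
$(*)$ and Lemma \ref{lm:internal}(1). Moreover, if $u=\bx{w,m}(\ol u)$ has
free variables $\ol x$, then
\begin{equation}\label{eq:box}
|\lambda\ol x.u^\bullet|\le|w|\le m .
\end{equation}
Indeed, when each variable has the value $\Theta$, the arguments
$u_i^\bullet$ have internal values.

\begin{lemma}\label{lm:match}
Let $l$ be a left-hand side of $C\cup\U(C)$ and let $u$ be mixed with
$u^\bullet=l\theta$. Then there is a substitution $\delta$ by mixed terms such
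that $\delta^\bullet=\theta$ on $FV(l)$ and
$u^\circ\to_{C_e}^*l\delta^\circ$, provided that $u$ is not headed by a box.
\end{lemma}

\begin{proof}
The terms $u$ and $l$ have the same head. By left-linearity it suffices to
prove the assertion, now for all mixed $u$, with an argument pattern $p$ in
place of $l$. We use induction on $p$. If $p$ is a variable, we map it to $u$.
Let $p=k(\ol p)$, so that $k\in K$. If $u$ is headed by $k$, we combine the
substitutions obtained for the arguments.

Otherwise $u=\bx{w,m}(\ol u)$ and $u^\bullet=k(\ol s)$. Let $\ol x$ list the
free variables of $u$. By \eqref{eq:box} and the definition of $\sem k$, we
have $m\ge1$ and $|\lambda\ol x.s_i|\le m-1$. By Lemma \ref{lm:internal}(3),
\[u'=k(\bx{\lambda\ol x.s_1,m-1}(\ol x),\ldots,
       \bx{\lambda\ol x.s_j,m-1}(\ol x))\]
is a mixed term. It satisfies $u'^\bullet=u^\bullet$ and
$u^\circ=\top_{a,m}\to_{C_e}^*u'^\circ$, which brings us back to the previous
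case.
\end{proof}

\begin{lemma}\label{lm:step}
If $u$ is mixed and $u^\bullet\to_R s$, then there is a mixed $v$ with
$v^\bullet=s$ and $u^\circ\to^*_{\U(C)\cup C_e}v^\circ$.
\end{lemma}

\begin{proof}
We use induction on $u$.
\begin{itemize}
\item Let $u=\bx{w,m}(\ol u)$, with free variables $\ol x$. By
\eqref{eq:box} and Lemmas \ref{lm:model}(1) and \ref{lm:internal}(2),
$\bx{\lambda\ol x.s,m}$ is a box. We take $v=\bx{\lambda\ol x.s,m}(\ol x)$,
for which $v^\circ=u^\circ$.
\item If $u$ has another form and the step is below the root, we apply the
induction hypothesis to the body or argument concerned.
\item Otherwise the step is $l\theta\to r\theta$ at the root, and $u$ is
headed by a symbol of $\Sigma_0$. Then $l\to r\in\U(C)$. With $\delta$ from
Lemma \ref{lm:match}, we take $v=r\delta$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tame}]
By Lemmas \ref{lm:internal}(1) and \ref{lm:bound}, each $\bx{t_i,|t_i|}$ is a
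box. So $l_0^\sharp\theta_0=u^\bullet$ for a mixed term $u$ with a marked
root. We apply Lemmas \ref{lm:match} and \ref{lm:step} alternately along the
chain. Since $C$ has no extra variables, we obtain substitutions $\delta_i$
with $(r_i^\sharp\delta_i)^\bullet=r_i^\sharp\theta_i$ and
\[r_i^\sharp\delta_i^\circ\to^*_{\U(C)\cup C_e}
  l_{i+1}^\sharp\delta_{i+1}^\circ .\]
Each rewrite step here lies in $\gtrsim$. Each pair
$(l_i^\sharp\delta_i^\circ,r_i^\sharp\delta_i^\circ)$ lies in $\gtrsim$ or
$>$, and infinitely many lie in $>$. Absorbing the weak steps into the strict
ones gives an infinite descending sequence for $>$, a contradiction.
\end{proof}

\section{Unsoundness for Wild Profiles}

One might hope to handle a wild profile by orienting a stronger auxiliary
system in place of $C_e$. In this section we show that no system of the
following kind is enough.

\begin{theorem}\label{th:wild}
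For every wild profile $P=(\Gamma,\Phi)$ there is a structurally recursive
program $U$ with the following property. Let $E$ be a finite pattern HRS such
that $U\cup E$ terminates and no defined symbol of $E$ occurs in $U$ or
$\Gamma$. Then some program saturated for $P$ has a component of profile $P$
that is $E$-oriented and looping. In particular, this holds for $E=C_e$.
\end{theorem}

The component will demand ever deeper answers from one of its parameters. The
ignored rules can supply them, but no fixed term can do so using $U\cup E$.

Let $\sigma=\sigma_1\to\cdots\to\sigma_p\to b\in\Phi$ and $\sigma_i$ witness
wildness, and choose a sort $\nu$ with $\nu\prec^+\nu\le b$. For all $a\le a'$
fix a context $Q_{a',a}[\,]$ of sort $a'$ with a hole of sort $a$, built from
$\Gamma$ with $0$ in all side arguments. In the same way, fix a non-empty
context $\suc(\,)$ of sort $\nu$ with a hole of sort $\nu$. We use the
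numerals $\ul n=\suc^n(0)$.

Let $\sym{halt}(\kappa,n,m)$ be $1$ if $m>n$ and Turing machine $\kappa$ stops
within $m$ steps on every input $\le n$, and $0$ otherwise. Let
$\sym{slow}(\kappa,m)$ be the least $n$ with $\sym{halt}(\kappa,n,m)=0$. Both
functions are primitive recursive. For a total machine $\kappa$, let $\tm(n)$
be the least $m$ with $\sym{halt}(\kappa,n,m)=1$. Then $\tm$ is
non-decreasing, and $n=\sym{slow}(\kappa,m)$ tends to infinity with $m$ and
satisfies
\begin{equation}\label{eq:slow}
m<\tm(n),\qquad\text{and}\quad\tm(n-1)\le m\ \text{ if }n>0 .
\end{equation}

The program $U$ consists of $\Sel$, the usual orthogonal rules that compute
$\sym{halt}$ and $\sym{slow}$ on numerals by primitive recursion, and for each
sort $a$ the rules
\[\sym{it}_a(G,0)\to0_a,\qquad
  \sym{it}_a(G,\suc(N))\to G(\sym{it}_a(G,N)).\]
Its symbols are strongly computable in every program that adds no rules for
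them. In particular $U\cup C_e$ terminates. We fix $E$ as in the theorem and
put $W=U\cup E$. All symbols introduced from now on are new.

Let $q(N)$ be a term of sort $\nu$ with free variables among $\ol Z$ and
$N:\nu$. We let $L(q,\kappa)$ consist of the rules
\[\begin{array}{lrcl}
\text{(L1)}&\sym f(\ol Z,\suc(M),\suc(Y),N)&\to&\sym f(\ol Z,M,Y,\suc(N))\\
\text{(L2)}&\sym f(\ol Z,0,Y,N)&\to&
  \sym g(\ol Z,\suc(N),\sym{slow}(\ul\kappa,\suc(N)),0)\\
\text{(L3)}&\sym g(\ol Z,M,\suc(Y),N)&\to&\sym g(\ol Z,M,Y,\suc(N))\\
\text{(L4)}&\sym g(\ol Z,M,0,N)&\to&\sym f(\ol Z,M,q(N),0)
\end{array}\]
and let $C(q,\kappa)$ consist of the four pairs obtained by marking both
sides. \emph{Round $m$} starts at
$\sym g^\sharp(\ol Z\theta,\ul m,\sym{slow}(\ul\kappa,\ul m),0)$. It computes
$n=\sym{slow}(\kappa,m)$ by (L3) and calls $q(\ul n)\theta$ by (L4). It then
checks by (L1) that the answer has the form $\suc^m(\cdots)$, and starts round
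$m+1$ by (L2).

\begin{lemma}\label{lm:orient}
For every $q$ there are a total machine $\kappa$ and a reduction pair with
$W\subseteq{\gtrsim}$ and $C(q,\kappa)\subseteq{>}$.
\end{lemma}

\begin{proof}
Let $\theta_0,\theta_1,\ldots$ effectively enumerate the substitutions for
$\ol Z$ by terms over the variables and the symbols of $W$ and $q$. Other
symbols behave like free variables in $W$-reductions and need not be
considered. Let $\mathit{size}_j(n)$ be the largest size of a $W$-reduct of
$q(\ul n)\theta_j$. This is a total computable function of $j$ and $n$,
because $W$ is a finite terminating pattern HRS. Choose a total machine
$\kappa$ that runs long enough to ensure
\begin{equation}\label{eq:diag}
\tm(n)>\mathit{size}_j(n+1)\qquad\text{for all }j\le n .
\end{equation}

Let $\gtrsim$ be $\to_W^*$. Let $s>t$ if $s\to_W^*l\theta$ and $t=r\theta$ for
some $\theta$ and some $l\to r\in C(q,\kappa)$. Both relations are closed
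under substitution, $\gtrsim$ is closed under contexts, and
${\gtrsim\cdot>}\subseteq{>}$. It remains to show that $>$ is well-founded.

Otherwise there is an infinite sequence of root steps by $C(q,\kappa)$,
separated by $W$-steps in the arguments. Root steps leave the arguments
$\ol Z$ unchanged. Since $W$ terminates, these arguments are eventually
constant, and we may assume that they equal $\ol Z\theta_j$.

The pairs (L1) and (L3) replace the second last argument by a proper subterm,
so neither can be repeated forever without interruption. Hence (L2) and (L4)
alternate infinitely often. After a step by (L4) the last argument is a
numeral, and it remains one, since numerals are $W$-normal. So the next step
by (L2) starts some round. No rule of $E$ applies to a reduct of
$\sym{slow}(\ul\kappa,\ul m)$, and the rules for $\sym{slow}$ are confluent.
Thus the sequence runs through all later rounds exactly as described above.

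For all large $m$ and $n=\sym{slow}(\kappa,m)$ we therefore have
$q(\ul n)\theta_j\to_W^*\suc^m(\cdots)$, and also $n>j$. By \eqref{eq:diag}
and \eqref{eq:slow}, $m\le\mathit{size}_j(n)<\tm(n-1)\le m$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:loop}
Let $\kappa$ be total, and let $R\supseteq U\cup L(q,\kappa)$ be a program
that adds no rules for the symbols of $U$. Let $\theta$ map $\ol Z$ to
strongly computable terms. Suppose that each $q(\ul n)\theta$ terminates and
reduces to the numeral of a number $\ge\tm(n)$. Then $C(q,\kappa)$ is a
looping component of $R$.
\end{lemma}

\begin{proof}
By \eqref{eq:slow}, every round can be completed. All arguments that occur are
strongly computable. So the rounds form an infinite chain, which uses each of
the four pairs infinitely often.
\end{proof}

The ignored rules will compute $\tm$ by means of
\begin{equation}\label{eq:wait}
\begin{array}{rcl}
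\sym{wait}(N,M,0)&\to&
  \sym{wait}(N,\suc(M),\sym{halt}(\ul\kappa,N,\suc(M)))\\
\sym{wait}(N,M,\suc(Y))&\to&M .
\end{array}
\end{equation}
Suppose that $t$ is built from numerals and primitive recursive symbols and
has value $n$. Then $\sym{wait}(t,0,0)$ terminates with normal form
$\ul{\tm(n)}$. Indeed, its arguments always have unique normal forms, and the
first rule applies exactly $\tm(n)$ times.

\begin{proof}[Proof of Theorem \ref{th:wild}]
We first construct $q$. The flow graph is finite, so it has a path from
$\Phi\cdot\sigma_i$ to some node $(\Delta,a)$ and a non-empty cycle through
that node. Let $\ol Z$ consist of a variable $F:\sigma$ and a further variable
$Z_\xi:\xi$ for each $\xi\in\Phi$. We translate an arc leaving a node
$(\Delta',a')$ into a context of sort $a'$.
\begin{itemize}
\item An arc (A1), due to a symbol $k$, gives
$k(0,\ldots,\square,\ldots,0)$.
\item An arc (A2), due to a type $\xi\in\Delta'$ with result $b'$, gives
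\[\sym{sel}_{b',a'}(z(0,\ldots,\lambda\ol y.\square,\ldots,0)),\]
where $z$ is a variable of type $\xi$.
\end{itemize}
Let $H[\,]$ be the context of type $\sigma_i$ that binds variables for the
argument types of $\sigma_i$ and then nests the contexts of the path. At each
node $(\Delta',a')$ of the path, every type in $\Delta'$ is the type of some
$Z_\xi$ or of a variable bound so far. We choose $z$ among these. Let $J[\,]$
nest the contexts of the cycle. The set $\Delta$ is constant on the cycle, so
there we can choose each $z$ among the $Z_\xi$ and the variables bound above
the hole of $H$. With the displayed argument of $F$ in position $i$, we put
\[q(N)=\sym{sel}_{b,\nu}
 (F(0,\ldots,H[\sym{it}_a(\lambda x.J[x],N)],\ldots,0)).\]

Take $\kappa$ from Lemma \ref{lm:orient}, and take new constructors
$\sym{wrap}:a''\to a'$ for all sorts $a',a''$. Let $R$ consist of $U$, $C_e$,
$L(q,\kappa)$, the rules \eqref{eq:wait}, and the rules
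\[\sym{len}(k(\ol X),N)\to\sym{len}(X_j,\suc(N)),\qquad
  \sym{len}(X,N)\to\sym{wait}(N,0,0).\]
Here there is one symbol $\sym{len}$ for each sort, $k$ ranges over $\Gamma$
and the symbols $\sym{wrap}$, and $j$ ranges over the argument positions of
$k$. If $t$ terminates, then so does every $\sym{len}(t,\ul n)$, by induction
on $t$ ordered by reduction and subterm.

Next we define a closed term $\gamma_\xi$ of each type $\xi=\ol\tau\to b'$, by
induction on $\xi$:
\[\gamma_\xi=\lambda\ol x.\sum_{j}\ \sum_{a'\le b'}
  Q_{b',a'}[\sym{wrap}(x_j(\ol\gamma))].\]
Here $\ol\gamma$ always denotes the terms $\gamma$ of the required types. Let
\[Z_\xi\theta=\gamma_\xi,\qquad
  F\theta=\lambda\ol x.Q_{b,\nu}[\sym{len}(x_i(\ol\gamma),0)].\]
The terms $\gamma_\xi$ are strongly computable, since their only symbols are
constructors and $\sym c$. So is $F\theta$, by the remark on $\sym{len}$.
Hence every $q(\ul n)\theta$ terminates.

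Unfolding $\sym{it}$ and applying the outer selector gives
\[q(\ul n)\theta\to_R^*\sym{len}((H[J^n[0]]\theta)(\ol\gamma),0).\]
We reduce the first argument from the outside in. Throughout, all variables in
scope have been replaced by terms $\gamma$. A context (A1) contributes a
constructor of $\Gamma$. A context (A2) contributes a constructor
$\sym{wrap}$, because
\begin{align*}
\sym{sel}_{b',a'}(\gamma_\xi(0,\ldots,\lambda\ol y.w,\ldots,0))
&\to_R^*\sym{sel}_{b',a'}(Q_{b',a'}[\sym{wrap}(w\{\ol y:=\ol\gamma\})])\\
&\to_R^*\sym{wrap}(w\{\ol y:=\ol\gamma\}).
\end{align*}
As the cycle is non-empty, we reach a term with a branch of at least $n$ such
constructors. The rules for $\sym{len}$ can count $n$ of them, so
$q(\ul n)\theta\to_R^*\sym{wait}(\ul n,0,0)\to_R^*\ul{\tm(n)}$.

By Lemma \ref{lm:loop}, $C=C(q,\kappa)$ is a looping component of the
saturated program $R$. We have $\U(C)\subseteq U$. Hence $C$ has profile $P$,
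and it is $E$-oriented by Lemma \ref{lm:orient}.
\end{proof}

The same two lemmas show that Theorem \ref{th:tame} fails without saturation.
In the presence of $C_e$, a strongly computable term of type
$(\sym{nat}\to\sym{bool})\to\sym{nat}$ must terminate on
$\lambda x.\sym c(\sym{true},\sym{false})$, and this bounds its answers on all
Boolean sequences. In a confluent program it only ever meets recursive
sequences.

\begin{proposition}
There is an orthogonal program with a looping, $C_e$-oriented component of the
tame profile $(\{\sym s\},\{(\sym{nat}\to\sym{bool})\to\sym{nat}\})$.
\end{proposition}

\begin{proof}
By Kleene \cite{K52}, there is an infinite, prefix-closed, primitive recursive
set $\mathcal K\subseteq\{0,1\}^*$ with no recursive infinite branch. We code
words by numbers, with $0$ for the empty word. Let $\sym{lh}$, $\sym{ext}_j$
and $\sym{in}$ be the primitive recursive functions giving the length of a
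word, its extension by $j\in\{0,1\}$, and its membership in $\mathcal K$. Let
$\sym{bit}(n,x)$ be letter $x$, counted from $0$, of the first word of length
$n$ in $\mathcal K$, and let it be $0$ for $x\ge n$.

We take $\nu=\sym{nat}$, $\suc=\sym s$ and $E=C_e$. We now let $U$ consist of
the rules for these functions, those for $\sym{halt}$ and $\sym{slow}$, and
$\sym{test}(0)\to\sym b_0$, $\sym{test}(\sym s(X))\to\sym b_1$, where
$\sym b_0,\sym b_1$ are constants of sort $\sym{bool}$. The proofs of Lemmas
\ref{lm:orient} and \ref{lm:loop} apply to this $U$ unchanged. Put
$q(N)=F(\lambda x.\sym{test}(\sym{bit}(N,x)))$ and take $\kappa$ from
Lemma \ref{lm:orient}. Let $R$ consist of $U$, $L(q,\kappa)$, the rules
\eqref{eq:wait}, and
\[\begin{array}{rcl}
\sym{walk}(G,N,0)&\to&\sym{wait}(\sym{lh}(N),0,0)\\
\sym{walk}(G,N,\sym s(Y))&\to&\sym{next}(G,N,G(\sym{lh}(N)))\\
\sym{next}(G,N,\sym b_j)&\to&
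 \sym{walk}(G,\sym{ext}_j(N),\sym{in}(\sym{ext}_j(N)))\qquad(j=0,1).
\end{array}\]
This program is orthogonal, hence confluent \cite{MN98}. The pairs
$C(q,\kappa)$ call only rules of $U$, and they meet the conditions of the
stated profile.

We claim that $F\theta=\lambda G.\sym{walk}(G,\ul0,\ul1)$ is strongly
computable. Let $w$ be strongly computable and consider an infinite reduction
from $\sym{walk}(w,\ul0,\ul1)$. It cannot reach $\sym{wait}$ at the root. All
arguments remain strongly computable, so it has infinitely many root steps.
These trace an infinite branch of $\mathcal K$. By confluence, letter $x$ of
this branch is given by the normal form of the terminating term $w(\ul x)$.
So the branch is recursive, which is impossible.

For $w=\lambda x.\sym{test}(\sym{bit}(\ul n,x))$ the walk never gets stuck,
and it leaves $\mathcal K$ at some length $n'>n$. So $q(\ul n)\theta$
terminates and reduces to $\ul{\tm(n')}$, where $\tm(n')\ge\tm(n)$.
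Lemma \ref{lm:loop} completes the proof.
\end{proof}

\section{Conclusion}

The pattern test of \cite{SKB11} does not guarantee soundness, and the
corrected test of \cite{FK19} is often unnecessary. For saturated programs and
components without extra variables, we have identified exactly the
constructors and parameter types for which it can always be omitted. For all
other profiles, no auxiliary system meeting the conditions of
Theorem \ref{th:wild} makes up for omitting it.

Several questions remain. The reduction pairs of Lemma \ref{lm:orient} are
built from rewriting itself, so particular families of orders may still be
sound on wild profiles. Example \ref{ex:five} shows that weakly monotone
interpretations over $\mathbb N$ are not such a family. We do not know whether
saturation is needed when all parameter types have order one. Finally, our
classification covers neither pairs with extra variables, nor constructors
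with functional arguments, nor left-hand sides that match below a binder as in
Example \ref{ex:three}.

\end{document}
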